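# Change-point detection for discrete sequences via model selection: a short proof of the risk bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lebarbier and Nédélec established non-asymptotic risk bounds for two estimators of the distribution of independent categorical variables, one selected by penalized least squares and the other by penalized maximum likelihood. We give one short proof of both bounds, under the same assumptions, for the same penalties and with smaller leading constants. The only probabilistic inequality that we quote is Hoeffding's lemma.

**Keywords:** Change-points – Model selection – Oracle inequality – Hellinger distance

## 1 Introduction

The frequencies of the four bases vary along a DNA sequence, and one would like to cut the sequence into regions where they are stable (see Braun and Müller [6] for a review). If the letters are modelled as independent variables, this amounts to choosing a partition of $\{1,\dots,n\}$ from the data. Lebarbier and Nédélec [11] make the choice with a penalized contrast, in the spirit of Birgé and Massart [4]. Their main theorem bounds the resulting risk for least squares and for the log-likelihood.

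The two contrasts have separate proofs in [11]. For least squares, Bernstein's inequality is applied to a chi-square statistic on the common refinement of two partitions. For the log-likelihood, the proof follows Castellan [7]. It restricts attention to an event where all empirical frequencies are close to their means, compares the Kullback–Leibler information with a quadratic quantity there, bounds a truncated chi-square statistic, and then treats the complementary event. Cleynen and Lebarbier [8] extend this scheme to exponential families and revisit the categorical case. Durot, Lebarbier and Tocquet [9] treat least squares over general linear models. Their penalty condition is free of $r$, the size of the alphabet, so it is milder than that of [11] for large $r$ but more demanding for $r=2$.

We work directly with the amount by which fitting a model lowers the contrast. For both contrasts, this amount is a sum over segments and letters, and each term is a Chernoff exponent evaluated at the count to which it applies. Such a term has an exponential tail on the whole sample space. One argument therefore covers both procedures, with no truncation, no refinement of partitions and no chi-square approximation.

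The ingredients have precedents. The use of the Hellinger affinity with a weighted sum over models goes back to Barron and Cover [3], and it also appears in [11, Proposition 5.4]. Agrawal [1] splits the empirical relative entropy of a multinomial sample into terms with exponential tails and bounds their Laplace transforms. The moment bound of Lemma 4.1 and Lemma 4.2 are versions of that argument. Concentration of the decrease of the contrast is also used in histogram selection by Saumard and Navarro [12]. Our contribution is the reduction of the whole theorem to these ideas and to a short estimate of a mean.

Section 2 describes the procedure and states the theorem. Section 3 recalls the classical inequalities. Section 4 gives the bounds for one model, and Section 5 derives the theorem from them.

## 2 Model selection procedure

### 2.1 Models and estimators

Let $Y_1,\dots,Y_n$ be independent with values in $\{1,\dots,r\}$, $r\ge2$, and write $s(t,i)=P(Y_t=i)$. Let $\|\cdot\|$ be the Euclidean norm of $\mathbb R^{nr}$. For an array $u$ whose rows $u(t,\cdot)$ are probability vectors, the two contrasts are
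$$\gamma_1(u)=\|u\|^2-2\sum_{t=1}^n u(t,Y_t),\qquad \gamma_2(u)=-\sum_{t=1}^n\log u(t,Y_t).$$
The associated losses $l_c(s,u)=\mathbb E[\gamma_c(u)-\gamma_c(s)]$ are
$$l_1(s,u)=\|s-u\|^2,\qquad l_2(s,u)=\sum_{t,i}s(t,i)\log\frac{s(t,i)}{u(t,i)}.$$
The squared Hellinger distance is $h^2(s,u)=\frac1{2n}\|\sqrt s-\sqrt u\|^2\le1$.

Let $\mathcal M_n$ be a collection of partitions of $\{1,\dots,n\}$ into segments, and let $|m|$ be the number of segments of $m$. For a segment $J$ and a letter $i$, put
$$N_J(i)=\sum_{t\in J}\mathbb 1_{\{Y_t=i\}},\qquad \mu_J(i)=\mathbb E[N_J(i)].$$
The model attached to $m$ consists of the arrays that are constant in $t$ on each $J\in m$. For either contrast, the minimum contrast estimator and the projection of $s$ on this model are
$$\hat s_m(t,i)=\frac{N_J(i)}{|J|},\qquad \bar s_m(t,i)=\frac{\mu_J(i)}{|J|}\qquad(t\in J\in m).$$
Given $\mathrm{pen}_c:\mathcal M_n\to\mathbb R_+$, the penalized estimator is $\tilde s_c=\hat s_{\hat m_c}$, where $\hat m_c$ is any minimizer of $\gamma_c(\hat s_m)+\mathrm{pen}_c(m)$ over $\mathcal M_n$.

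### 2.2 The main theorem

**Theorem 2.1** ([11, Theorem 2.3]). *Let $(L_m)_{m\in\mathcal M_n}$ be positive weights and let $\Sigma=\sum_{m\in\mathcal M_n}e^{-L_m|m|}$.*

1. *If $K>1$ and $\mathrm{pen}_1(m)\ge Kr|m|\left(\frac14+2\sqrt{L_m}+2L_m\right)$ for all $m$, then*
$$\mathbb E\|s-\tilde s_1\|^2\le 8\left(\frac{K+1}{K-1}\right)^3\left[\inf_{m\in\mathcal M_n}\{l_1(s,\bar s_m)+\mathrm{pen}_1(m)\}+K(r-1)^2\Sigma\right].$$

2. *Let $\rho,\Gamma>0$. Suppose that $s\ge\rho$ and that the partitions in $\mathcal M_n$ have a common refinement whose segments have length at least $\Gamma(\log n)^2$. If $\lambda>1$ and $\mathrm{pen}_2(m)\ge\lambda r|m|\left(\frac12+4\sqrt{L_m}+4L_m\right)$ for all $m$, then*
$$\mathbb E\left[nh^2(s,\tilde s_2)\right]\le\frac{2\lambda^{1/3}}{\lambda^{1/3}-1}\inf_{m\in\mathcal M_n}\{l_2(s,\bar s_m)+\mathrm{pen}_2(m)\}+C(\Sigma,r,\lambda,\rho,\Gamma).$$

## 3 Glossary

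### 3.1 Hoeffding's lemma

If $X$ takes its values in an interval of length $\ell$, then
$$\mathbb E\,e^{X-\mathbb EX}\le e^{\ell^2/8}.\tag{3.1}$$
See [10] or [5, Lemma 2.2].

### 3.2 Chernoff bounds

Let $N$ be a sum of $k$ independent Bernoulli variables, and let $\mu=\mathbb EN$. For $a\ge0$, set
$$I_1(a)=\frac{2(a-\mu)^2}{k},\qquad I_2(a)=a\log\frac a\mu-a+\mu,$$
with $0\log0=0$. (If $\mu=0$, then $N=0$ almost surely and we put $I_2(N)=0$.) For $c\in\{1,2\}$,
$$P(N\ge a)\le e^{-I_c(a)}\ \text{ if }a\ge\mu,\qquad P(N\le a)\le e^{-I_c(a)}\ \text{ if }0\le a\le\mu.\tag{3.2}$$
Both follow from Markov's inequality for $e^{\theta N}$. For $c=1$, use $\mathbb Ee^{\theta(N-\mu)}\le e^{k\theta^2/8}$ with $\theta=4(a-\mu)/k$. For $c=2$, use $\mathbb Ee^{\theta N}\le\exp(\mu(e^\theta-1))$ with $\theta=\log(a/\mu)$, or let $\theta\to-\infty$ if $a=0$.

The inequality $\log x\ge1-1/x$, applied to $x=\sqrt{a/\mu}$, also gives
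$$I_2(a)\ge(\sqrt a-\sqrt\mu)^2.\tag{3.3}$$

## 4 Exponential bounds on one model

Doubling $\gamma_1$ and $\mathrm{pen}_1$ does not change $\hat m_1$, and it turns the first penalty condition of Theorem 2.1 into the second, with $\lambda=K$. We therefore use common notation for the two cases.

| | $\gamma$ | $l$ | $\mathrm{pen}$ | $d(u,v)$ | $I$ |
|---|---|---|---|---|---|
| least squares | $2\gamma_1$ | $2l_1$ | $2\,\mathrm{pen}_1$ | $\Vert u-v\Vert$ | $I_1$ |
| log-likelihood | $\gamma_2$ | $l_2$ | $\mathrm{pen}_2$ | $\Vert\sqrt u-\sqrt v\Vert$ | $I_2$ |

We also drop the index from $\hat m_c$ and $\tilde s_c$. For $m\in\mathcal M_n$, define
$$W_m=\gamma(\bar s_m)-\gamma(\hat s_m),\qquad B_m=\gamma(\bar s_m)-\gamma(s),$$
so that $\mathbb EB_m=l(s,\bar s_m)$.

### 4.1 Control of $W_m$

Let $w_{J,i}=I(N_J(i))$, where $I$ is taken with $k=|J|$ and $\mu=\mu_J(i)$. In both cases,
$$W_m=\sum_{J\in m}\sum_{i=1}^r w_{J,i}\ \ge\ d^2(\bar s_m,\hat s_m).\tag{4.1}$$
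For least squares, $\hat s_m$ is the orthogonal projection of $(\mathbb 1_{\{Y_t=i\}})_{t,i}$ on the piecewise constant arrays. Hence $W_m=2\|\hat s_m-\bar s_m\|^2$, which gives (4.1). For the log-likelihood, $W_m=\sum_{J,i}N_J(i)\log(N_J(i)/\mu_J(i))$. The equality in (4.1) then follows from $\sum_iN_J(i)=\sum_i\mu_J(i)$, and the inequality from (3.3).

**Lemma 4.1.** *Let $N$ be as in Section 3.2. For $c\in\{1,2\}$ and every integer $p\ge1$, we have $\mathbb E[I_c(N)^p]\le2\,p!$. Moreover,*
$$\mathbb E\,I_1(N)\le\frac12\qquad\text{and, if }\mu>0,\qquad \mathbb E\,I_2(N)\le\frac12+\frac2{\sqrt\mu}.$$

*Proof.* Write $w=I_c(N)\ge0$ and fix $x\ge0$. Let $a$ be the smallest integer such that $a\ge\mu$ and $I_c(a)>x$. By (3.2),
$$P(w>x,\ N\ge\mu)\le P(N\ge a)\le e^{-x}.$$
The same argument applies below $\mu$, where the event is empty if no suitable integer exists. Thus $P(w>x)\le2e^{-x}$, and $\mathbb Ew^p\le\int_0^\infty2px^{p-1}e^{-x}\,dx=2\,p!$.

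The bound on $\mathbb EI_1(N)$ follows from $\operatorname{Var}N\le k/4$.

Now take $c=2$. Since $I_2(\mu)=I_2'(\mu)=0$ and $I_2''(a)=1/a$, Taylor's formula gives $\xi w=(N-\mu)^2/2$ for some $\xi$ between $N$ and $\mu$ (with $\xi=\mu/2$ if $N=0$). Hence
$$\mu w\le\tfrac12(N-\mu)^2+|N-\mu|\,w.$$
As $\operatorname{Var}N\le\mu$ and $\mathbb Ew^2\le4$, the Cauchy–Schwarz inequality yields $\mu\,\mathbb Ew\le\mu/2+2\sqrt\mu$. □

**Lemma 4.2.** *Suppose that $\mathbb Ew_{J,i}\le\alpha$ for all $J\in m$ and all $i$. For $z>0$ and $\theta=z/(1+z)$,*
$$\mathbb E\exp(\theta W_m/r)\le\exp\big(\theta|m|(\alpha+2z)\big).$$

*Proof.* Expanding the exponential and using Lemma 4.1,
$$\mathbb Ee^{\theta w_{J,i}}\le1+\theta\alpha+2\sum_{p\ge2}\theta^p=1+\theta(\alpha+2z)\le e^{\theta(\alpha+2z)}.$$
By convexity, $\mathbb E\exp\left(\frac\theta r\sum_iw_{J,i}\right)$ satisfies the same bound. Distinct segments involve independent observations, so these bounds multiply over $J\in m$. □

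### 4.2 Control of $B_m$

**Lemma 4.3.** *For both contrasts, $\mathbb E\,e^{-B_m/4}\le e^{-d^2(s,\bar s_m)/4}$.*

*Proof.* For least squares, put $b=\bar s_m-s$. Then
$$-\frac{B_m}4=\sum_{t=1}^n\big(b(t,Y_t)-\mathbb E\,b(t,Y_t)\big)-\frac{\|b\|^2}2.$$
Since $(\max_ib(t,i)-\min_ib(t,i))^2\le2\sum_ib(t,i)^2$, independence and (3.1) give $\mathbb Ee^{-B_m/4}\le e^{\|b\|^2/4-\|b\|^2/2}$, as required.

For the log-likelihood, independence gives
$$\mathbb Ee^{-B_m/2}=\prod_{t=1}^n\sum_i\sqrt{s(t,i)\bar s_m(t,i)}=\prod_{t=1}^n\Big(1-\frac12\sum_i\big(\sqrt{s(t,i)}-\sqrt{\bar s_m(t,i)}\big)^2\Big)\le e^{-d^2(s,\bar s_m)/2},$$
and $\mathbb Ee^{-B_m/4}\le(\mathbb Ee^{-B_m/2})^{1/2}$. □

## 5 Proof of the risk bounds for the penalized estimators

### 5.1 A bound common to both contrasts

Theorem 2.1 will follow from the next result with $\beta=1/2$.

**Proposition 5.1.** *Let $\lambda>1$, $\eta=(\lambda-1)/(\lambda+1)$ and $\beta\ge1/2$. Suppose that, for all $m\in\mathcal M_n$, $J\in m$ and $i$,*
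$$\mathrm{pen}(m)\ge\lambda r|m|\big(\beta+4\sqrt{L_m}+4L_m\big)\qquad\text{and}\qquad\mathbb Ew_{J,i}\le\beta+\eta/6.$$
*Then*
$$\mathbb E\,d^2(s,\tilde s)\le\frac1\eta\inf_{m\in\mathcal M_n}\{l(s,\bar s_m)+\mathrm{pen}(m)\}+\frac{4\lambda r\Sigma}{\eta^2}.$$

*Proof.* Let $\kappa=1/(1-\eta)$, so that $\lambda=\kappa(1+\eta)$. Define
$$U_m=d^2(s,\bar s_m)-B_m-4L_m|m|,\qquad V_m=W_m-r|m|\Big(\beta+\frac\eta2+3\sqrt{L_m}+L_m\Big).$$
The triangle inequality, the bound $(x+y)^2\le x^2/\eta+y^2/(1-\eta)$ and (4.1) give the first inequality in
$$\begin{aligned}\eta\,d^2(s,\hat s_m)&\le d^2(s,\bar s_m)+(\kappa-1)W_m\\&\le\big[B_m-W_m+\mathrm{pen}(m)\big]+U_m+\kappa V_m.\end{aligned}$$
The second follows from the penalty condition, because $\lambda\beta\ge\kappa(\beta+\eta/2)$, $\lambda\ge\kappa$ and $3\kappa r\ge4$.

The bracket equals $\gamma(\hat s_m)+\mathrm{pen}(m)-\gamma(s)$, so it is smallest at $\hat m$. Since $W_m\ge0$, its value at $\hat m$ is at most $B_m+\mathrm{pen}(m)$ for every fixed $m$. Evaluating the display at $\hat m$ and taking expectations, we get
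$$\eta\,\mathbb E\,d^2(s,\tilde s)\le\inf_{m\in\mathcal M_n}\{l(s,\bar s_m)+\mathrm{pen}(m)\}+\sum_{m\in\mathcal M_n}\mathbb E\big[(U_m)_++\kappa(V_m)_+\big].\tag{5.1}$$

Now fix $m$, and take $\alpha=\beta+\eta/6$, $z=\sqrt{L_m}+\eta/6$ and $\theta=z/(1+z)$. Then
$$\frac1\theta=1+\frac1z\le\frac7\eta,\qquad \alpha+2z+\frac{L_m}\theta\le\beta+\frac\eta2+3\sqrt{L_m}+L_m.$$
Lemmas 4.2 and 4.3 therefore give, respectively,
$$\mathbb Ee^{\theta V_m/r}\le e^{-L_m|m|},\qquad\mathbb Ee^{U_m/4}\le e^{-L_m|m|}.$$
Since $y_+\le e^{y-1}$ for all real $y$, the sum in (5.1) is at most
$$\Big(4+\frac{7\kappa r}\eta\Big)\frac\Sigma e\le\frac{9\lambda r\Sigma}{e\,\eta}\le\frac{4\lambda r\Sigma}\eta.\qquad\square$$

### 5.2 Risk bound for least squares

Take $\lambda=K$ and $\beta=1/2$. By Lemma 4.1, $\mathbb Ew_{J,i}\le1/2$, so Proposition 5.1 gives
$$\mathbb E\|s-\tilde s_1\|^2\le2\,\frac{K+1}{K-1}\inf_{m\in\mathcal M_n}\{l_1(s,\bar s_m)+\mathrm{pen}_1(m)\}+4\Big(\frac{K+1}{K-1}\Big)^2Kr\Sigma.$$
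As $r\le2(r-1)^2$, part 1 of Theorem 2.1 follows. □

### 5.3 Risk bound for the log-likelihood

Take $\beta=1/2$ and set $n_0=\exp\big(12/(\eta\sqrt{\rho\Gamma})\big)$. If $n\ge n_0$, every segment $J$ of every $m\in\mathcal M_n$ satisfies
$$\mu_J(i)\ge\rho\Gamma(\log n)^2\ge(12/\eta)^2.$$
Lemma 4.1 then gives $\mathbb Ew_{J,i}\le1/2+\eta/6$, and Proposition 5.1 applies, with $d^2=2nh^2$. If $n<n_0$, then $nh^2(s,\tilde s_2)\le n_0$. In either case,
$$\mathbb E\big[nh^2(s,\tilde s_2)\big]\le\frac{\lambda+1}{2(\lambda-1)}\inf_{m\in\mathcal M_n}\{l_2(s,\bar s_m)+\mathrm{pen}_2(m)\}+\frac{2\lambda r\Sigma}{\eta^2}+n_0.\tag{5.2}$$
The last two terms depend only on $\Sigma,r,\lambda,\rho,\Gamma$, and
$$\frac{\lambda+1}{2(\lambda-1)}\le\frac\lambda{\lambda-1}\le\frac{\lambda^{1/3}}{\lambda^{1/3}-1}.$$
Part 2 of Theorem 2.1 follows. □

**Remark 1.** The inequality $\log x\le x-1$ gives the classical bound $I_2(a)\le(a-\mu)^2/\mu$, so $\mathbb Ew_{J,i}\le1$ always holds. Taking $\beta=1$ in Proposition 5.1 shows that, if
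$$\mathrm{pen}_2(m)\ge\lambda r|m|\big(1+2\sqrt{L_m}\big)^2,$$
then (5.2) holds without the term $n_0$ and with no assumption on $s$ or on the lengths of the segments. Baraud and Birgé [2] obtain Hellinger bounds of this kind for histograms selected by a different rule, based on tests.

## 6 Conclusion

The least-squares and log-likelihood bounds of [11] are two cases of one inequality, Proposition 5.1. The additional assumptions of the likelihood case are used only once, to bring the mean of each $w_{J,i}$ below $1/2+\eta/6$. They can be dropped if the constant $1/2$ in the penalty is raised to $1$.
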